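# Multi-facet Contextual Bandits with Missing Sub-rewards: A Reduction Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-facet contextual bandit, the learner picks one of $n$ arms in each of $K$ bandits, and the final reward is an unknown function of the $K$ sub-rewards. The existing regret analysis requires every sub-reward to be observed. In this paper, we determine the price of missing sub-rewards when that function is monotone. We propose CoDuel, a black-box reduction to $K$ single-bandit learners. If an adversary hides up to $m$ sub-rewards per round, its regret is at most $\mathrm{poly}(K)\,n^{m-1}$ times the sum of their regrets. The dependence on the horizon is therefore preserved. CoDuel never estimates the final reward function and never enumerates arm combinations. We prove that the factor $n^{m-1}$ is optimal when the bandits do not communicate. Assuming subexponential hardness of learning parity with noise, every polynomial-time algorithm pays $n^{m-o(m)}$, although about $n^{m/2}$ suffices statistically. We also show that the result fails without correlated exploration and, under the same assumption, without monotonicity.

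## 1 Introduction

Many recommendations consist of several parts. A promotion combines products from several categories, and a care plan combines a drug, a diet and an exercise schedule. Each part can be chosen by a contextual bandit, but the user often reacts only to the whole.

Ban, He and Cook [3] formalized this as the *multi-facet contextual bandit*. Each of $K$ bandits, called facets, produces a sub-reward. An unknown function, which we call the *link*, maps the sub-rewards to a final reward. Their algorithm MuFasa has $\widetilde O((K+1)\sqrt T)$ regret when all sub-rewards are observed. They identify missing sub-rewards as a major challenge and give a training rule for that case without a guarantee. They also list three limitations: the link's Lipschitz constant must be known, all $n^K$ combinations must be scored, and the model is a fully connected network.

These issues lead to one question. *If we can solve each facet as a single bandit, can we solve their combination without the sub-rewards, and at what price?*

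We study monotone links, for which a better sub-reward never lowers the final reward. Both links in the experiments of [3] are monotone. The difficulty is that a good arm may be invisible unless several other facets choose good arms at the same time. Independent learners can miss such a combination, and forced joint exploration leads to the familiar $T^{2/3}$ rate. A single learner over all tuples of policies attains $\sqrt T$, but takes time exponential in $K$.

Our contributions are as follows.

(1) **Algorithm.** CoDuel couples $K$ single-bandit learners through shared random numbers. It adds $O(Kn\log n)$ work per round. It does not need to know the link, its Lipschitz constant, or which or how many sub-rewards will be missing.

(2) **Regret analysis.** With at most $m$ sub-rewards missing per round, CoDuel multiplies the single-bandit regrets by $\mathrm{poly}(K)\,n^{m-1}$. This holds for arbitrary policy classes, even if the link changes adversarially in every round.

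(3) **Optimality.** The factor $n^{m-1}$ is necessary without communication. Under a standard cryptographic assumption, its growth rate in $m$ is necessary for all efficient algorithms.

The table summarizes the case $K=m$ with finite policy classes, omitting factors polynomial in $m$ and in the logarithm of the class size.

| Learners | Optimal regret | Source |
|---|---|---|
| Unrestricted | $n^{m/2}\sqrt T$ | follows from [2] |
| No communication | $n^{m-1/2}\sqrt T$ | Theorems 5.4 and 6.1 |
| Polynomial time (conditional) | $n^{m\pm o(m)}\sqrt T$ | Theorem 5.4, Corollary 6.3 |
| Independent randomization | at least $T^{2m/(3m+1)}$ | Theorem 6.4 |

## 2 Related Work

**Contextual bandits.** EXP4 [2] competes with any finite policy class. Applied to the product of the facets' classes, it gives the statistical benchmark above, at a cost proportional to the product of their sizes. The $T^{2/3}$ rate of forced exploration is that of [9]. MuFasa [3] and cascaded kernel bandits [10] model the composition explicitly, and their guarantees use all intermediate outputs.

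**Factored and slate bandits.** The closest earlier work is by Zimmert and Seldin [18]. They also learn each coordinate by comparing its arms under a common distribution on the other coordinates. Their setting has no contexts, and the best arm must lead by a positive gap whatever the other coordinates play. Rank-one bandits [8] have two facets, no contexts and a product link. Work on slates and semi-bandits typically uses additive or known links with feedback from each slot [7, 11, 14]. To our knowledge, no earlier reduction preserves the contextual regret rate for an arbitrary unknown monotone link.

**Borrowed techniques.** Feeding comparisons to ordinary bandit learners comes from dueling bandits [1, 6], and self-play with an antisymmetric payoff appears in [16]. Our hardness proof uses Razborov's simulation of a conjunction by a random parity [13] and Rabin's information dispersal [12]. The new algorithmic ingredients are the coupling in Section 4.2 and the correction in Section 4.3.

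## 3 Problem Definition

There are $T$ rounds and $K$ facets. In round $t$, facet $k$ shows a context $c_t^k=(\mathbf x^k_{t,1},\dots,\mathbf x^k_{t,n})$ describing $n\ge2$ arms. An arm $\mathbf x$ has unknown mean sub-reward $h_k(\mathbf x)\in[0,1]$. The learner plays $X_t\in[n]^K$ and receives a final reward $R_t\in[0,1]$ with conditional mean $f_t(X_t)$, where

$$f_t(a)=H_t\big(h_1(\mathbf x^1_{t,a_1}),\dots,h_K(\mathbf x^K_{t,a_K})\big).$$

An adversary chooses the contexts and the unknown link $H_t:[0,1]^K\to[0,1]$ using the entire past. The regret is

$$\mathbf{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_a f_t(a)-f_t(X_t)\Big).$$

Each facet has a class $\Pi_k$ of policies that map contexts to arms. We make three assumptions.

1. **Monotonicity.** $H_t$ is nondecreasing in each argument.
2. **Lipschitz continuity.** $|H_t(z)-H_t(z')|\le\bar C\|z-z'\|_1$ for an unknown $\bar C\ge1$. The Euclidean condition of [3] implies this.
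3. **Realizability.** For each $k$, a fixed policy $\pi_k^*\in\Pi_k$ always picks an arm whose mean sub-reward is within $\delta$ of the best. Unless stated otherwise, $\delta=0$.

Standard Gaussian noise on $R_t$ is handled by using $\mathbf 1[R_t>1/2]$ as the reward. This gives another monotone Lipschitz link and changes regret by a factor less than 3.

**Availability of sub-rewards.** Before the learner randomizes in round $t$, the adversary secretly chooses $M_t\subseteq[K]$ with $|M_t|\le m$. After playing, the learner observes a sub-reward $r_t^k\in[0,1]$, with the correct conditional mean, for each $k\notin M_t$.

**Base learners.** A base learner for facet $k$ maps its past observations and the current context to a distribution $Q_t$ on $[n]$. It then observes an arm drawn from $Q_t$ and that arm's reward in $[0,1]$. It has regret $\mathrm{Reg}_k$ if

$$\mathbb E\sum_{t=1}^T\Big(\mu_t(\pi(c_t))-\sum_aQ_t(a)\mu_t(a)\Big)\le\mathrm{Reg}_k\tag{1}$$

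for every $\pi\in\Pi_k$ and all adaptively chosen contexts $c_t$ and reward distributions with means $\mu_t$. This is the usual guarantee for adversarial contextual bandits. EXP4 satisfies it with $\mathrm{Reg}_k=\sqrt{2nT\ln|\Pi_k|}$ [5, Theorem 4.2].

## 4 Proposed Algorithm

We present CoDuel in three parts: a common scale for the arms, the selection rule, and the feedback given to the base learners.

### 4.1 A common scale

Let $Q_k$ be the current distribution of base learner $k$. Sort its arms by increasing probability. Lay them out from left to right in $[0,1]$ as intervals

$$I_k(a)=[U_k(a)-Q_k(a),\,U_k(a)].$$

Rare arms lie near zero, and $U_k(a)\le nQ_k(a)$. Let $q_k(v)$ be the arm whose interval contains $v$. If $V$ is uniform on $[0,1]$, then $q_k(V)$ has law $Q_k$.

### 4.2 Arm selection

One random facet, the *leader*, draws two arms and plays one of them according to a fair coin. The other facets, the *followers*, explore arms that are about as common as the rarer of the leader's two arms, or more common. A rare arm is thus tested together with rare arms of other facets. Yet no arm is played much more often than its own learner intends.

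### 4.3 Training feedback

The leader is trained on the signed outcome of its comparison. It uses its own sub-reward if that is available, and the final reward otherwise.

In the second case, an observed follower can spoil the comparison by exploring a bad arm. We compensate the leader's arm by subtracting a small multiple of the observed sub-rewards. This correction makes the exponent in our bound depend on $m$ rather than $K$.

**Algorithm 1: CoDuel.** In each round:

1. Give each base learner its context and obtain $Q_k$.
2. Independently draw $L\in[K]$, $V,V'\in[0,1]$ and $\sigma\in\{\pm1\}$, all uniformly. Set $u=\frac12\min(V,V')$.
3. The leader $L$ plays $q_L(V)$ if $\sigma=1$, and $q_L(V')$ otherwise.
4. Each follower $j$ independently draws a uniform arm $W_j$. It plays $W_j$ if $U_j(W_j)\ge u$, and a fresh draw from $Q_j$ otherwise.
5. Observe $R$ and $(r^j)_{j\notin M}$. Report to base learner $k$ the arm $q_k(V)$ and the reward

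$$y_k=\begin{cases}\frac12&k\ne L,\\[2pt] \frac12+\frac14\sigma r^k&k=L\notin M,\\[2pt] \frac12+\frac14\sigma R-\frac1{80K}\sum_{j\notin M}r^j&k=L\in M.\end{cases}$$

All reported rewards lie in $[0,1]$. Each facet uses only its own contexts, the user's feedback and random coins, which may be shared. We call such an algorithm *communication-free*.

## 5 Regret Analysis

Let $\kappa$ be any one of the following values whose condition holds in all rounds. The algorithm does not depend on this choice.

- (i) $\kappa=n^{m-1}$, with no further condition.
- (ii) $\kappa=n^{r-1}$, if $H_t$ is a sum of monotone functions of at most $r$ arguments each.
- (iii) $\kappa=\bar C/\eta$, if $H_t$ increases with slope at least $\eta>0$ in each argument.

We first analyze one round with $\delta=0$. Condition on everything preceding step 2 and drop the index $t$. Let $O=[K]\setminus M$ and $a_k^*=\pi_k^*(c^k)$. Write $h_k(a)$ for the mean sub-reward of arm $a$, and put $\Delta_k(a)=h_k(a_k^*)-h_k(a)\ge0$.

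Let $\mathbb E_{k,a,a'}$ denote expectation over the followers' arms $X_{-k}$ when $L=k$, $V$ is uniform on $I_k(a)$, and $V'$ is uniform on $I_k(a')$. A degenerate interval carries a point mass. This expectation is symmetric in $a,a'$. Define

$$G_k(a,a')=\begin{cases}h_k(a)-h_k(a')&k\in O,\\ \mathbb E_{k,a,a'}\big[f(a,X_{-k})-f(a',X_{-k})\big]&k\in M,\end{cases}$$

$$P_k(a,a')=\mathbb E_{k,a,a'}\sum_{j\in O}\Delta_j(X_j)\qquad(k\in M).$$

Thus $G_k$ is the expected outcome of a comparison, and $P_k$ is the sub-reward that the observed followers lose during it. The function $G_k$ is antisymmetric, and monotonicity gives $G_k(a_k^*,a)\ge0$. Put

$$g_k=\sum_aQ_k(a)G_k(a_k^*,a),\qquad p_k=\sum_aQ_k(a)P_k(a_k^*,a).$$

Finally, let $\mu_k(a)$ be the mean of $y_k$ when $V$ is uniform on $I_k(a)$. The regret of base learner $k$ in this round is

$$D_k=\mu_k(a_k^*)-\sum_aQ_k(a)\mu_k(a).$$

The following lemmas are proved in the Appendix.

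**Lemma 5.1.** For every facet $j$ and arm $a$, $\ \mathbb P(X_j=a\mid L)\le5Q_j(a)$.

**Lemma 5.2.** The regret of the round satisfies

$$f(a^*)-\mathbb Ef(X)\le7\sum_{k\in M}(\kappa g_k+\bar Cp_k)+5\bar C\sum_{j\in O}g_j.$$

**Lemma 5.3.** The regrets of the base learners satisfy

$$K\sum_{k=1}^KD_k\ge\sum_{k\in M}\Big(\frac{g_k}8+\frac{p_k}{80K}\Big)+\frac1{16}\sum_{j\in O}g_j.$$

We can now state the main result.

**Theorem 5.4.** Let $\Lambda=\max(\kappa,10K\bar C)$. For any base learners satisfying (1) and any $\delta\ge0$, CoDuel has

$$\mathbf{Reg}\le56K\Lambda\sum_{k=1}^K\mathrm{Reg}_k+9K^2\bar C\Lambda\,\delta T.$$

If no sub-reward is ever observed and $\delta=0$, one may take $\Lambda=n^{K-1}$, and Lipschitz continuity is not needed.

**Proof.** First let $\delta=0$. By monotonicity, $a^*$ maximizes $f$. All $g_k$ and $p_k$ are nonnegative, so comparing coefficients in Lemmas 5.2 and 5.3 gives

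$$\max_af(a)-\mathbb Ef(X)\le56K\Lambda\sum_kD_k.\tag{2}$$

If $O=\emptyset$, all terms involving $\bar C$ vanish, and (2) holds with $\Lambda=n^{K-1}$.

Base learner $k$ sees an arm with law $Q_k$, followed by a reward with conditional mean $\mu_k$ at that arm. The vector $\mu_k$ is determined before the draw. Hence (1) gives $\mathbb E\sum_tD_{t,k}\le\mathrm{Reg}_k$. Summing (2) over the rounds proves the claim.

Now let $\delta>0$. For the analysis only, raise each $h_k(a_k^*)$ to $\max_ah_k(a)$, keeping the link and the $Q_k$ fixed. Inequality (2) applies to this modified round. The maximum of $f$ is unchanged, and each value of $f$ rises by at most $K\bar C\delta$. By antisymmetry, the comparison term contributes exactly $g_k/8$ to $KD_k$ in both versions of the round. Therefore $KD_k$ changes by at most

$$K\bar C\delta/8+\delta/80\le K\bar C\delta/7.$$

So (2) holds for the true round with an added term $8K^2\bar C\Lambda\delta+K\bar C\delta\le9K^2\bar C\Lambda\delta$. Summing again completes the proof. ∎

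**Corollary 5.5.**

(a) *Finite classes.* If $|\Pi_k|\le N$, then EXP4 base learners give $\mathbf{Reg}\le80K^2\Lambda\sqrt{nT\ln N}$. Each round takes $O(KN+Kn\log n)$ operations and policy evaluations.

(b) *Neural networks.* Suppose each $h_k$ is a network of any known architecture with weights in $[-1,1]^P$, and its output is $B$-Lipschitz in the weights in the maximum norm. Then $\mathbf{Reg}=O\big(K^2\Lambda(\sqrt{nPT\ln(2+BT)}+\bar C)\big)$ is achievable.

(c) *Nonparametric facets.* Suppose each facet has a context in $[0,1]^d$, and each arm's mean sub-reward is 1-Lipschitz in that context. For fixed $K,n,d,\bar C$, regret $O(T^{(d+1)/(d+2)})$ is achievable in polynomial time.

(d) *A fixed, known missing set $M$ of size $m$.* One can achieve

$$\mathbf{Reg}\le\bar C\sum_{k\notin M}\mathrm{Reg}_k+56\,m\,n^{m-1}\sum_{k\in M}\mathrm{Reg}_k.$$

The exponent in (c) is already optimal for one facet with noisy observed rewards [15]. It does not depend on $K$, although the joint context has dimension $Kd$. For $m=0$, part (d) has the $K\sqrt T$ form obtained in [3].

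## 6 Lower Bounds

In this section $K=m\ge2$, no sub-reward is observed, and all facets use the same class $\Pi$. The final reward is Bernoulli. An arm has sub-reward 1 if $\pi_k^*$ selects it, and 0 otherwise. The first two results use the fixed link

$$H(z)=\tfrac12+\varepsilon\min_kz_k,\tag{3}$$

which the learner may know. All proofs are in the Appendix.

For comparison, EXP4 over $\Pi^m$ has regret at most $\sqrt{2n^mTm\ln|\Pi|}$. With constant policies, (3) is the standard hard instance on $n^m$ arms, so $\Omega(\sqrt{n^mT})$ is unavoidable for $T\ge n^m$ [2, Theorem 5.1].

### 6.1 Result 1: Learners without communication

**Theorem 6.1.** Let $\ln N\ge16m\ln n$ and $T\ge n^{2m-1}\ln N$. There are a class of $N$ policies, a distribution of i.i.d. contexts and a link (3) such that every communication-free algorithm has, for some $\pi_1^*,\dots,\pi_m^*$,

$$\mathbf{Reg}\ge\frac{n^{m-1}}{100\sqrt m}\sqrt{nT\ln N}.$$

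CoDuel achieves $80m^2n^{m-1}\sqrt{nT\ln N}$. The dependence on $n$, $T$ and $N$ therefore matches exactly.

### 6.2 Result 2: Efficient learners

In *learning parity with noise* (LPN) of dimension $\lambda$, a secret $w\in\mathbb F_2^\lambda$ is drawn uniformly. Each sample is $(\rho,\rho^\top w+e)$, with $\rho$ uniform and $e\sim\mathrm{Bernoulli}(1/4)$. The task is to distinguish such samples from uniformly random pairs.

**Assumption (LPN).** For some $\alpha\in(1/2,1)$, every algorithm running in time $2^{\lambda^\alpha}$ has distinguishing advantage below $2/3$ for all large $\lambda$.

The best known running time is $2^{O(\lambda/\log\lambda)}$ [4]. Subexponential assumptions of this kind are used, for example, in [17].

Let $n=2^b$ and identify the arms with $\mathbb F_2^b$. Contexts are independent uniform pairs $(A,v)\in\mathbb F_2^{b\times\ell}\times\mathbb F_2^b$. The *affine class* consists of the $2^\ell$ policies $\pi_s(A,v)=As+v$.

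**Theorem 6.2.** Let $2^\ell\ge m$ and $T\ge n^{2m}$, and let $j\ge1$ be an integer with $(mn)^j\le n^m/100$. Suppose an algorithm runs in time $\tau$ and has

$$\mathbf{Reg}\le\frac{n^m\sqrt T}{400\,(mn)^j}$$

on all instances of (3) with the affine class. Then LPN of dimension $j\ell$ can be distinguished with advantage at least $2/3$ in time $\tau+T\cdot\mathrm{poly}(m,\ell,b,\log T)$.

**Corollary 6.3.** Assume LPN. Fix a power of two $n$ and an integer $c\ge2$, and let $\ell=m$ and $T=n^{cm}$. Every algorithm with running time polynomial in $T$ and $|\Pi|$ has worst-case regret at least $n^{m-o(m)}\sqrt T$ on the affine class.

These algorithms may share all information and enumerate every arm combination. Still, none improves on CoDuel by more than $n^{o(m)}$. At $T=n^{2m}$, their regret is $T^{1-o(1)}$, while unrestricted computation achieves $T^{3/4+o(1)}$.

### 6.3 Result 3: Coupling and monotonicity are necessary

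Call an algorithm *independently randomized* if its arms are conditionally independent across facets, given the current contexts and all past contexts, arms and rewards. Independent copies of EXP4 are an example.

**Theorem 6.4.** Let $n=2$ and let $T$ be sufficiently large. There is a class with $|\Pi|\le T$ on which every independently randomized algorithm has regret at least $\frac1{100}T^{2m/(3m+1)}$ against some adaptively chosen monotone links.

The exponent is $4/7$ for two facets and tends to $2/3$. On the same class, CoDuel has regret $O_m(\sqrt{T\ln T})$.

**Proposition 6.5.** Assume LPN. Take the affine class with $n=2$ and $\ell=m$, and the non-monotone link $H(z)=\frac12+\frac14\prod_k(2z_k-1)$. Let $T=2^{cm}$ for a fixed integer $c\ge1$. For large $m$, every algorithm with running time polynomial in $T$ and $|\Pi|$ has worst-case regret at least $T/80$.

## 7 Conclusion

We have shown that a multi-facet bandit with a monotone link reduces to its individual facets, even when an adversary hides sub-rewards. The reduction preserves the dependence on the horizon. Each additional missing sub-reward multiplies the worst-case regret by about the number of arms. This price is unavoidable without communication and, under LPN, for polynomial-time algorithms.

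## 8 Appendix

We repeatedly use the bound $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$.

**Proof of Lemma 5.1.** If $j$ is the leader, its arm has law $Q_j$. If it is a follower, it plays $a$ with probability at most

$$Q_j(a)+\frac{\mathbb P(u\le U_j(a))}n\le Q_j(a)+\frac{4U_j(a)}n\le5Q_j(a).\qquad∎$$

**Proof of Lemma 5.2.** For $x\in[n]^M$, let $f^\circ(x)=f(x,a_O^*)$. For $k\in M$, let

$$S_k(a)=\kappa G_k(a_k^*,a)+\bar CP_k(a_k^*,a)\ge0.$$

*Step 1: one comparison.* Suppose $b\in[n]^{M\setminus\{k\}}$ satisfies

$$U_j(b_j)\ge\tfrac12\min\big(U_k(a_k^*),U_k(a)\big)\quad\text{for all }j\in M\setminus\{k\}.\tag{4}$$

We claim that

$$f^\circ(a_k^*,b)-f^\circ(a,b)\le S_k(a).\tag{5}$$

Under $\mathbb E_{k,a_k^*,a}$, the threshold $u$ is at most the right side of (4). Given $u$, the followers are independent, and each $j\in M\setminus\{k\}$ plays $b_j$ with probability at least $1/n$. The integrand defining $G_k(a_k^*,a)$ is nonnegative. Keeping only the event that these followers play $b$ gives, in case (i),

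$$\kappa G_k(a_k^*,a)\ge\mathbb E_{k,a_k^*,a}\big[f(a_k^*,b,X_O)-f(a,b,X_O)\big].$$

In case (ii), the same inequality follows by treating each summand of the link separately. A summand involving $k$ requires at most $r-1$ followers to match $b$.

By Lipschitz continuity, $f(a_k^*,b,X_O)\ge f^\circ(a_k^*,b)-\bar C\sum_{j\in O}\Delta_j(X_j)$. By monotonicity, $f(a,b,X_O)\le f^\circ(a,b)$. This proves (5) in cases (i) and (ii). In case (iii), the left side of (5) is at most $\bar C\Delta_k(a)$, and $G_k(a_k^*,a)\ge\eta\Delta_k(a)$.

*Step 2: replacing the rarest arm first.* For each $k\in M$, let $o_k$ be the value of $q_k$ at a fresh uniform point of $[1/2,1]$. Then $U_k(o_k)\ge1/2$ and $\mathbb P(o_k=a)\le2Q_k(a)$.

Given $x\in[n]^M$, turn $x$ into $o$ one coordinate at a time, in increasing order of $U_k(x_k)$. When coordinate $k$ is replaced, every other coordinate $b_j$ either equals $o_j$ or has $U_j(b_j)\ge U_k(x_k)$. In both cases $U_j(b_j)\ge U_k(x_k)/2$.

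For $x=a_M^*$, condition (4) holds with $a=o_k$. Hence this replacement lowers $f^\circ$ by at most $S_k(o_k)$.

For $x=X_M$, condition (4) holds with $a=X_k$. Hence this replacement raises $f^\circ$ by

$$f^\circ(o_k,b)-f^\circ(X_k,b)\le f^\circ(a_k^*,b)-f^\circ(X_k,b)\le S_k(X_k).$$

Adding the two paths gives

$$f^\circ(a_M^*)-f^\circ(X_M)\le\sum_{k\in M}\big(S_k(o_k)+S_k(X_k)\big).$$

*Step 3: expectations.* By Lemma 5.1 and the bound on the law of $o_k$, the right side has expectation at most $7\sum_{k\in M}(\kappa g_k+\bar Cp_k)$. Finally, $f^\circ(X_M)-f(X)\le\bar C\sum_{j\in O}\Delta_j(X_j)$, whose expectation is at most $5\bar C\sum_{j\in O}g_j$. ∎

**Proof of Lemma 5.3.** Set $P_k=0$ and $p_k=0$ for $k\in O$. The followers do not use $\sigma$. Averaging over $L$, $V'$ and $\sigma$ therefore gives

$$\mu_k(a)=C_k+\frac1K\sum_{a'}Q_k(a')\Big(\frac{G_k(a,a')}8+\frac{P_k(a,a')}{80K}\Big),$$

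where $C_k$ does not depend on $a$. The average of $G_k$ under $Q_k\otimes Q_k$ is zero by antisymmetry. By Lemma 5.1, the average of $P_k$ is at most $5\sum_{j\in O}g_j$. Thus

$$KD_k\ge\frac{g_k}8+\frac{p_k}{80K}-\frac1{16K}\sum_{j\in O}g_j.$$

Summing over $k$ proves the lemma. ∎

**Proof of Corollary 5.5.** Part (a) follows by substitution.

For (b), use the greedy policies of all weight vectors on a grid of spacing at most $1/(BT)$. Then $\delta\le2/T$ and $\ln|\Pi_k|=O(P\ln(2+BT))$.

For (c), divide $[0,1]^d$ into $O(\delta^{-d})$ cells of diameter at most $\delta/2$. Use all policies that are constant on each cell. The EXP4 weights factor over the cells, so the algorithm is efficient. Its regret is $O(\sqrt{\delta^{-d}T}+\delta T)$. Take $\delta=T^{-1/(d+2)}$.

For (d), run the observed facets' learners directly on their sub-rewards. The expected sum of $f(a^*)-f(a_M^*,X_O)$ is then at most $\bar C\sum_{k\in O}\mathrm{Reg}_k$. Run CoDuel on the other $m$ facets using only the final reward. They face the monotone link obtained by averaging over $X_O$, so the last statement of Theorem 5.4 bounds the remaining regret. ∎

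**Proof of Theorem 6.1.** Each context is an independent, uniformly random table assigning an arm to each of the $N$ policies. Draw $\pi_1^*,\dots,\pi_m^*$ independently and uniformly. Set

$$\varepsilon^2=\frac{n^{2m-1}\ln N}{600\,mT},\qquad B=\frac T{m\,n^{2m-1}}.$$

We bound the average regret, so we may fix all of the algorithm's coins. Facet $k$ then chooses its arm as a function $a(c)$ of its current context $c$. This function is determined by its *view*, namely its own past contexts and the past final rewards.

*Few policies are favored.* Let $\varphi_{t,k}(\pi)=\mathbb P_c(a(c)=\pi(c))$. Say that facet $k$ *favors* $\pi$ in round $t$ if $\varphi_{t,k}(\pi)>(1+1/m)/n$. For the set $F$ of favored policies,

$$\frac{|F|}{mn}\le\mathbb E\sum_{\pi\in F}\Big(\mathbf 1[\pi(c)=a(c)]-\frac1n\Big)\le\Big(\sum_{a=1}^n\mathrm{Var}\sum_{\pi\in F}\mathbf 1[\pi(c)=a]\Big)^{1/2}\le\sqrt{|F|}.$$

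Thus $|F|\le m^2n^2$. Let $\mathcal L_k$ be the set of policies that facet $k$ favors in more than $B$ rounds. It is determined by that facet's final view, and

$$|\mathcal L_k|\le m^3n^{2m+1}\le\sqrt N.$$

*A stopped process.* Call round $t$ *active* if every facet $k$ has favored $\pi_k^*$ in at most $B$ of the rounds $1,\dots,t$. This is determined before the contexts of round $t$ are drawn. Consider the process in which the rewards of inactive rounds are fair coins. It agrees with the true process until the first inactive round.

Condition on all true policies, the entire past, and the current context of facet $k$. The other current contexts are independent. In an active round, the mean of $R_t$ therefore exceeds $1/2$ by

$$\varepsilon\,\mathbf 1[X_{t,k}=\pi_k^*(c_t^k)]\prod_{j\ne k}\varphi_{t,j}(\pi_j^*).$$

Let $J_k$ be the mutual information between $\pi_k^*$ and the final view of facet $k$ in the stopped process. New contexts carry no information about $\pi_k^*$. Conditioning reduces entropy, and a bit of mean $1/2+x$ has entropy at least $\ln2-4x^2$. The chain rule thus gives

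$$J_k\le4\varepsilon^2\,\mathbb E\sum_{t\text{ active}}\varphi_{t,k}(\pi_k^*)\prod_{j\ne k}\varphi_{t,j}(\pi_j^*)^2.$$

In at most $mB$ active rounds does some facet favor its true policy. In every other active round, the summand is at most $e^2/n^{2m-1}$. Hence

$$J_k\le\frac{4(e^2+1)\varepsilon^2T}{n^{2m-1}}\le\frac{\ln N}{16m}.$$

Fano's inequality for lists now gives

$$\mathbb P(\pi_k^*\in\mathcal L_k)\le\frac{J_k+\ln2}{\frac12\ln N}\le\frac1{4m}.$$

So all rounds are active with probability at least $3/4$, in both processes.

*Regret.* The expected number of rounds in which no facet favors its true policy is at least $\frac34(T-mB)\ge\frac{21}{32}T$. In such a round, all arms are correct with conditional probability at most $((1+1/m)/n)^m\le9/16$. The regret is therefore at least $\frac{21}{32}\cdot\frac7{16}\varepsilon T\ge\varepsilon T/4$. Substituting $\varepsilon$ proves the theorem. ∎

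**Proof of Theorem 6.2.** Put $\beta=(mn)^j/n^m$ and $\varepsilon=1/(20\beta\sqrt T)$. The hypotheses give $\varepsilon\le1/4$ and $\varepsilon^2T\ge25$.

View the secret $w\in\mathbb F_2^{j\ell}$ as a polynomial of degree less than $j$ over $\mathbb F_{2^\ell}$. Let $s_1,\dots,s_m$ be its values at $m$ distinct points. Then $s_k=E_kw$ for known binary matrices $E_k$, and any $j$ of these values determine $w$. We simulate the instance with $\pi_k^*=\pi_{s_k}$ without knowing $w$.

*Simulation of one round.* Draw $\zeta_1,\dots,\zeta_m$ and $v_1,\dots,v_m$ uniformly from $\mathbb F_2^b$.

If fewer than $j$ of the $\zeta_k$ are nonzero, draw the $A_k$ uniformly and use a fair coin as the reward. This event has probability at most $\binom m{j-1}n^{-(m-j+1)}\le\beta$.

Otherwise, take a fresh sample $(\rho,y)$ and draw $(A_1,\dots,A_m)$ uniformly subject to

$$\sum_k\zeta_k^\top A_kE_k=\rho^\top.$$

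The linear map on the left is onto, because the rows of any $j$ of the $E_k$ span $\mathbb F_2^{j\ell}$. Show the contexts $(A_k,v_k)$ and receive the arms $a_k$. With probability $4\varepsilon$, return the reward

$$\mathbf 1\Big[y+\sum_k\zeta_k^\top(a_k+v_k)=0\Big],$$

and otherwise return a fair coin. After $T$ rounds, accept if the total reward is at least $T/2+\varepsilon T/4$.

*Uniform samples.* The rewards are independent fair coins. By Hoeffding's inequality, we accept with probability at most $e^{-\varepsilon^2T/8}<0.05$.

*LPN samples.* Since $\rho$ is uniform, the contexts are uniform and independent of $\zeta$ and of the noise bit $e$. Put $d_k=a_k+\pi_{s_k}(A_k,v_k)$. The tested bit equals $e+\sum_k\zeta_k^\top d_k$. We have $\mathbb E(-1)^e=1/2$ and

$$\mathbb E_\zeta(-1)^{\sum_k\zeta_k^\top d_k}=\mathbf 1[d_1=\dots=d_m=0].$$

Consequently, given $w$, the past, the contexts and the arms, the simulated mean reward is within $\varepsilon\beta$ of the mean prescribed by (3). The KL divergence between the simulated and true interactions is at most $\frac{16}3T\varepsilon^2\beta^2=1/75$. By Pinsker's inequality, their total variation distance is below $0.1$.

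On the true instance, the assumed regret bound equals $\varepsilon T/20$. By Markov's inequality, $\sum_tf_t(X_t)\ge T/2+\varepsilon T/2$ with probability at least $0.9$. By the Azuma–Hoeffding inequality, the total reward falls more than $\varepsilon T/4$ below this sum with probability less than $0.05$. The simulation therefore accepts with probability at least $0.75$, and the advantage is at least $0.7$. This leaves room to round the coin bias $4\varepsilon$ to $O(\log T)$ bits. ∎

**Proof of Corollary 6.3.** Choose $\gamma\in(1/\alpha-1,1)$ and $j=\lceil m^\gamma\rceil$. Then $(mn)^j=n^{o(m)}$. An algorithm meeting the bound of Theorem 6.2 would give a distinguisher with running time $2^{O(m)}$. For large $m$ this is less than $2^{(jm)^\alpha}$, contradicting the assumption. ∎

**Proof of Theorem 6.4.** Set

$$\xi=T^{\frac{m+1}{3m+1}},\qquad B=\frac T{100\xi},\qquad\gamma=T^{\frac{1-m}{3m+1}},\qquad\theta=\frac{16B}{\gamma T},\qquad D=\lfloor3\xi/2\rfloor.$$

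Then $\gamma B=\xi/100$ and $T\theta^m=0.16^m\xi$. For large $T$ we also have $\gamma\le1/4$.

The arms are $0$ and $1$. All facets see the same context, which cycles through $[D]$. Let $\Pi=\{\pi_0,\dots,\pi_D\}$, where $\pi_i(c)=\mathbf 1[c=i]$.

Let $\theta_t$ be the average, over the facets, of the probability of playing arm 1 in round $t$. Call the round *cautious* if $\theta_t\le\theta$. By independence and the AM–GM inequality, all facets play 1 in a cautious round with probability at most $\theta^m$.

In environment $i\in\{0,\dots,D\}$, every true policy is $\pi_i$, and

$$f_t(a)=\begin{cases}\frac12-\frac\gamma m\sum_ka_k&\text{if the context is not }i,\\[2pt] \frac12+\frac14\mathbf 1[t\text{ is cautious}]\min_ka_k&\text{if the context is }i.\end{cases}$$

These are monotone functions of the sub-rewards, and the adversary can compute them from the past. Write $\mathbb P_i$ for the law of the interaction.

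Suppose the regret is at most $B$ in every environment. Environment 0 gives $\mathbb E_0\sum_t\theta_t\le B/\gamma$. The expected number of rounds that are not cautious is therefore at most $B/(\gamma\theta)=T/16$.

Let $\mathcal E_i$ be the event that at least half of the rounds with context $i$ are cautious. Each context occurs at least $T/(2D)$ times. By Markov's inequality, the average of $\mathbb P_0(\mathcal E_i)$ over $i\in[D]$ is at least $3/4$.

Environments 0 and $i$ differ only on context $i$. The chain rule gives

$$\sum_{i=1}^D\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{16}3\Big(2\gamma^2\,\mathbb E_0\sum_t\theta_t+\frac{T\theta^m}8\Big)\le11\gamma B+T\theta^m\le\frac D8.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence $\mathbb P_i(\mathcal E_i)\ge1/2$ for some $i$.

In that environment, each cautious round with context $i$ has conditional regret at least $1/8$. The total regret is at least

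$$\frac12\cdot\frac T{4D}\cdot\frac18\ge\frac T{96\xi}>B,$$

a contradiction. ∎

**Proof of Proposition 6.5.** Use LPN of dimension $m^2$. Split the secret into $s_1,\dots,s_m$ and each sample vector into $A_1,\dots,A_m$. Draw the $v_k$ uniformly and return the reward $\mathbf 1[y+\sum_k(a_k+v_k)=0]$.

LPN samples simulate the stated instance exactly, and its optimal mean reward is $3/4$. Uniform samples give fair coins. If the regret is at most $T/80$, then $\sum_tf_t(X_t)\ge5T/8$ with probability at least $0.9$. Comparing the total reward with $9T/16$ then distinguishes the two cases with advantage $0.9-o(1)$. This takes time $2^{O(m)}<2^{m^{2\alpha}}$, contradicting the assumption. ∎

### 8.1 Future Work

Three questions remain. First, CoDuel needs base learners that tolerate adversarial rewards, and it is only as efficient as they are. In particular, the grid in Corollary 5.5(b) is exponential in the number of weights, and a version based on gradient training is not known to us. Second, the missing set may depend on the entire past, but not on the arms played in the current round. Third, Corollary 6.3 determines the computational price as $m$ grows. Its exact value for a small, fixed $m$ remains open.
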